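# Constant-Stepsize TD Learning for Efficient Off-Policy Evaluation under Minimal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for the value of a policy are usually built from estimates of the action-value function $Q$ and the occupancy ratio $W$. If both functions have smoothness $s$ in dimension $d$, the standard theory requires $s>d/2$. For a single decision, $s>d/4$ is known to suffice. We show that this lower threshold is also the right one for Markov decision processes. Efficient off-policy evaluation is possible when the Hölder exponents satisfy $s_Q+s_W>d/2$, and $\sqrt n$-consistency is impossible when $s_Q+s_W<d/2$. The result holds for every fixed horizon under the usual overlap condition, and for discounted problems under two-sided overlap. It needs no Bellman completeness, no smoothness of the transitions and no density for the states, and $d$ may be replaced by an unknown intrinsic dimension. The estimator inserts two independent runs of averaged constant-stepsize TD learning into the doubly robust score. The analysis extends to TD the covariance method that Zou et al. (2021) developed for benign overfitting of SGD.

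## 1 Introduction

In many applications of reinforcement learning, a policy must be assessed from data collected under a different policy. One would like an estimate with error of order $n^{-1/2}$ and the smallest possible asymptotic variance, even when the model is nonparametric.

Double reinforcement learning (Kallus and Uehara, 2020, 2022) achieves this when the product of the estimation errors of $Q$ and $W$ is $o(n^{-1/2})$. At the optimal regression rates for Hölder functions, the requirement is $s_Qs_W>d^2/4$. For a single decision, this is more than necessary. There the threshold is $s_Q+s_W=d/2$ (Robins et al., 2009), and it is reached by U-statistics of growing order (Robins et al., 2008; Liu et al., 2017).

To our knowledge, the threshold for sequential problems has remained open. There are two obstacles. First, reaching $d/2$ calls for nearly $n$ basis functions, and inverting an empirical Gram matrix of that size creates a bias of its own (Newey and Robins, 2018). Second, $Q$ and $W$ solve fixed-point equations. Without Bellman completeness, off-policy iterations for these equations can diverge (Baird, 1995).

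Our starting point is the work of Zou et al. (2021) on linear regression. They show that averaged SGD with a constant stepsize can have vanishing variance in infinite dimension, without explicit regularization. Their proof bounds the whole covariance operator of the noise-driven process, and treats the remaining process by summing it over time. We show that these two kinds of bound are what a doubly robust estimator needs.

**Off-policy evaluation.** Consider a Markov decision process with finitely many actions, rewards in $[0,1]$, initial state law $\nu$ and discount factor $\beta$. The target policy $\pi$ is known. For a function $f$ of $x=(s,a)$, write $f^\pi(s)=\sum_a\pi(a|s)f(s,a)$. We observe i.i.d. data $Z_1,\dots,Z_n$ in one of two models.

- *Discounted.* Here $\beta<1$ and $\nu$ is known. An observation is one transition $Z=(X,R,S')$, and the law $\mu$ of $X$ is unknown. Put $\nu_Z=\nu$.
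- *Episodic.* Here $\beta=1$, and $Z$ is a trajectory of $T$ transitions under an unknown behavior policy $\pi_b$. States carry their stage as a label, and $f^\pi=0$ at the terminal state. Let $\nu_Z$ be the point mass at the first state. Let $(X,R,S')$ be a uniformly chosen transition of $Z$, and let $\mu$ be the law of $X$.

Taking the state to be the whole history makes the second model cover non-Markov longitudinal studies.

Let $Q$ be the action-value function of $\pi$. The goal is to estimate $\psi=\nu(Q^\pi)$. Let $\mu^\pi=\sum_{t\ge0}\beta^t\,\mathrm{Law}^\pi(X_t)$ be the occupancy measure of $\pi$, and put $W=d\mu^\pi/d\mu$. Write $\Delta f=f(X)-\beta f^\pi(S')$, and let $\mathrm{avg}_Z$ be the average over the transitions in $Z$. The doubly robust score is
$$\Phi(Z;q,w)=\nu_Z(q^\pi)+\mathrm{avg}_Z\big[w(X)(R-\Delta q)\big].$$
In both models, $\Phi(Z;Q,W)-\psi$ is the efficient influence function (Kallus and Uehara, 2020, 2022). An estimator is therefore *efficient* if it is within $o_P(n^{-1/2})$ of the oracle
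$$\tilde\psi=\frac1n\sum_{i=1}^n\Phi_i,\qquad \Phi_i=\Phi(Z_i;Q,W).$$

**The estimator.** Fix a feature map $\phi$ into a separable Hilbert space $\mathcal H$, with $\|\phi(x)\|\le1$. Let $\hat{\mathbf A}=\mathrm{avg}_Z[\phi(X)(\Delta\phi)^\top]$. Let $n=3N$, and split the data into three folds of size $N$. Starting from zero, run TD(0) on the first fold and its transpose on the second:
$$\theta_t=\theta_{t-1}+\gamma\big(\mathrm{avg}_{Z_t}[R\phi(X)]-\hat{\mathbf A}_t\theta_{t-1}\big),\tag{1}$$
$$\omega_t=\omega_{t-1}+\gamma\big(\nu_{Z_t}(\phi^\pi)-\hat{\mathbf A}_t^*\omega_{t-1}\big).\tag{2}$$
Set $\hat Q=\langle\bar\theta,\phi\rangle$ and $\hat W=\langle\bar\omega,\phi\rangle$, where a bar denotes the average over $t=0,\dots,N-1$. Compute $\hat\Phi_i=\Phi(Z_i;\hat Q,\hat W)$ on the third fold. Rotate the folds so that each observation is scored once, and return $\hat\psi=n^{-1}\sum_i\hat\Phi_i$.

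**Our contributions.** We prove a dimension-free bound on $\hat\psi-\tilde\psi$. Only the *approximation* errors of $Q$ and $W$ enter its product term, and the variance of the fits may vanish arbitrarily slowly. With one explicit choice of features, $\hat\psi$ is efficient whenever $s_Q+s_W>d/2$. A lower bound shows that this threshold cannot be reduced.

Three further points may be of independent interest.

1. The features and stepsize do not depend on the smoothness, the overlap constants or the intrinsic dimension. The running time is nearly linear in $n$.
2. Under two-sided overlap, continuity of $W$ makes plain off-policy TD stable for sufficiently local features. No importance weights are used.
3. We extend the variance and bias analysis of averaged SGD to non-symmetric recursions whose target lies outside the feature space.

**Notation.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $\|f\|_U^2=\int Uf^2d\mu$. For vectors they refer to $\mathcal H$, and $\|\theta\|_{\mathbf D}^2=\langle\theta,\mathbf D\theta\rangle$. Define
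$$(\mathcal J\theta)(x)=\langle\theta,\phi(x)\rangle,\qquad (\mathcal Pf)(x)=\beta\,\mathbb E[f^\pi(S')\mid X=x].$$
The operators $\mathbf H=\mathcal J^*\mathcal J=\mathbb E[\phi(X)\phi(X)^\top]$ and $\mathcal L=\mathcal J\mathcal J^*$ have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $\sum_i\lambda_i\le1$. The $C^s$ norm bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones.

## 2 Main Results

We give a bound for general features, derive the smoothness threshold from it, and then compare with earlier estimators.

### 2.1 Efficiency of Constant-Stepsize TD

The first assumption says that the data cover the target policy.

**Assumption 1 (Coverage).** There are $M,\kappa\ge1$ such that $|Q|\le M$, $0\le W\le M$, and $\mathbb E F^\pi(S')\le\kappa\,\mathbb EF(X)$ for every $F\ge0$.

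The second concerns stability.

**Assumption 2 (Compatible weight).** There are a function $U$ with values in $[1,\bar U]$, a self-adjoint operator $\mathbf I\preceq\mathbf D\preceq\bar U\mathbf I$, and a number $\delta\in(0,1]$ such that
$$\mathbf D\phi(x)=U(x)\phi(x)\ \text{ for all }x,\qquad\|\mathcal Pf\|_U\le(1-\delta)\|f\|_U\ \text{ for all }f.$$

The algorithm never uses $U$. In the episodic model, Assumption 2 follows from Assumption 1 whenever different stages have orthogonal features. In the discounted Hölder model below, we construct $U$ from $W$. Both facts are proved in Appendix A.

**Theorem 1 (Distance to the oracle).** *Under Assumptions 1 and 2, let $0<\gamma\le\delta/(8\kappa\bar U)$. Then*
$$n\,\mathbb E(\hat\psi-\tilde\psi)^2+\max_i\mathbb E(\hat\Phi_i-\Phi_i)^2\le C\Big(N\,\mathrm B(Q)\,\mathrm B(W)+\mathrm B(Q)+\mathrm B(W)+\mathrm V\Big),$$
*where*
$$\mathrm B(f)=\inf_{\theta\in\mathcal H}\Big\{\|f-\mathcal J\theta\|^2+\frac{\|\theta\|^2}{\gamma N}\Big\},\qquad\mathrm V=\frac{k^*}N+\gamma\sum_{i>k^*}\lambda_i,$$
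*and $k^*$ is the number of eigenvalues with $\lambda_i\ge1/(\gamma N)$. The constant $C$ is polynomial in $M,\kappa,\bar U,1/\delta$ and depends on nothing else.*

Here $\mathrm B(f)$ measures how well the features approximate $f$, and $k^*$ is the effective dimension of Zou et al. (2021). The mean squared errors of $\hat Q$ and $\hat W$ are $O(\mathrm B(Q)+\mathrm V)$ and $O(\mathrm B(W)+\mathrm V)$. The usual analysis multiplies these errors, which would require $N\mathrm V^2\to0$. Theorem 1 requires only $\mathrm V\to0$.

**Hölder models.** Suppose that states, apart from the stage label, lie in $[0,1]^d$. For $s_Q,s_W>0$, $d_0\in[1,d]$ and $M\ge1$, let $\mathcal M(s_Q,s_W,d_0,M)$ be the set of instances with the following properties.

1. For each stage and action, $Q$ has $C^{s_Q}$ norm at most $M$, and a version of $W$ has $C^{s_W}$ norm at most $M$.
2. For each $j$, at most $M2^{jd_0}$ dyadic cubes of side $2^{-j}$ have positive probability under $\mu$.
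3. In the episodic model, $\pi\le M\pi_b$. In the discounted model, the law of $S'$ is at most $M$ times the state marginal of $\mu^\pi$.

Condition 2 holds for every distribution when $d_0=d$. The discounted form of condition 3 holds, for example, when $\mathrm{Law}(S')\le M\nu$. The transitions may be deterministic or discontinuous.

We use *dyadic features*. Let $\ell=\lfloor\log_2N\rfloor$ and $j_0=\lfloor\log_2\ell\rfloor$, with $N\ge4$. A level-$j$ *cell* consists of a stage, an action and a dyadic cube $I$ of side $2^{-j}$ with lower corner $s_I$. For each level $j_0\le j\le\ell$, each level-$j$ cell and each multi-index $|k|\le\lfloor d/2\rfloor$, the map $\phi$ has the coordinate
$$(p\ell)^{-1/2}\,\mathbf 1\{x\in\text{cell}\}\,\big(2^j(s-s_I)\big)^k.$$
Here $p$ is the number of such multi-indices, so $\|\phi(x)\|\le1$.

**Theorem 2 (Efficiency under minimal smoothness).** *Use dyadic features and $\gamma=1/\ell$. In either model, the following bounds hold for all $n\ge n_0$, uniformly over $\mathcal M(s_Q,s_W,d_0,M)$.*

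*(a) If $s_Q+s_W>d_0/2$, then*
$$n\,\mathbb E(\hat\psi-\tilde\psi)^2\le\frac C{\log n}.$$
*Thus $\hat\psi$ is efficient. The Wald interval formed from the scores $\hat\Phi_i$ has asymptotically exact coverage, uniformly over instances with $\mathrm{Var}(\Phi_1)$ bounded away from zero.*

*(b) If $s_Q+s_W\le d_0/2$, then*
$$\mathbb E(\hat\psi-\psi)^2\le C\big(n^{-1}\log^2n\big)^{2(s_Q+s_W)/d_0}.$$

*The constants $C,n_0$ depend only on $s_Q,s_W,d,d_0,M$, the number of actions, and $\beta$ or $T$.*

Each $\phi(x)$ has $O(\log n)$ nonzero coordinates. The average $\bar\theta=\sum_{t=1}^N(1-t/N)(\theta_t-\theta_{t-1})$ can be accumulated sparsely, and the constant vector $\nu(\phi^\pi)$ in the discounted case can be stored implicitly. The estimator therefore uses $O(n\log n)$ arithmetic operations and integrals against $\nu$ over cells.

**A lower bound.** The threshold in Theorem 2 is sharp.

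**Theorem 3 (Necessity).** *Let $d_0$ be an integer, and suppose $\bar s=(s_Q+s_W)/d_0<1/2$. In either model, with two actions and all sufficiently large $M$, there are fixed $\pi$ and $\nu$ for which*
$$\inf_{\check\psi}\ \sup_{\mathcal M(s_Q,s_W,d_0,M)}\mathbb E(\check\psi-\psi)^2\ge c\,n^{-4\bar s/(1+2\bar s)},$$
*where $c>0$ does not depend on $n$. The right side is of larger order than $1/n$.*

The proof adapts the mixture construction of Birgé and Massart (1995) and Robins et al. (2009). We include it because the discounted model has a known $\nu$ and a different overlap condition. The new half of the threshold is Theorem 2.

**A special case.** Theorem 1 also applies when the kernel and the stepsize do not change with $n$.

**Corollary 4 (Fixed kernels).** *Fix an instance, a feature map and a stepsize satisfying the hypotheses of Theorem 1. Suppose $Q\in\mathrm{range}(\mathcal L^{r_Q})$ and $W\in\mathrm{range}(\mathcal L^{r_W})$, with $r_Q,r_W>0$ and $r_Q+r_W\ge1/2$. Then $\hat\psi$ is efficient.*

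No rate of eigenvalue decay is required. Membership in the reproducing kernel Hilbert space corresponds to exponent $1/2$, so neither function has to belong to that space.

### 2.2 Comparisons to Double Reinforcement Learning and Higher-Order Estimators

**TD vs. double reinforcement learning.** Suppose that $Q$ and $W$ can be learned at the regression rate $n^{-s/(2s+d)}$. The product condition of Kallus and Uehara (2020, 2022) then becomes
$$\frac{s_Q}{2s_Q+d}+\frac{s_W}{2s_W+d}>\frac12,\qquad\text{that is,}\qquad s_Qs_W>\frac{d^2}4.$$
For equal exponents, Theorem 2 halves the required smoothness. For unequal exponents the gain can be larger. If $d=10$ and $W$ is Lipschitz, the product condition needs $s_Q>25$, while Theorem 2 needs $s_Q>4$.

**TD vs. higher-order influence functions.** For a single decision, Liu et al. (2017) obtain efficiency when $s_Q+s_W>d/2$. They assume a covariate density bounded above and below, and use U-statistics of order about $\sqrt{\log n}$. Robins et al. (2008) also develop such corrections for monotone missing data. Theorem 2 reaches the threshold for every fixed horizon and for the infinite horizon, using only the first-order score.

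**TD vs. double cross-fit regression.** Fitting two undersmoothed nuisances on separate folds is an idea of Newey and Robins (2018). For the expected conditional covariance it reaches the minimal smoothness; see also McClean et al. (2024), who isolate the role of the covariance between predictions. For a mean with missing data, the spline analysis of Newey and Robins has an extra remainder, which they trace to the estimated Gram matrix. Recursions (1) and (2) invert no matrix, and no such term appears.

## 3 Further Related Work

Sieve, minimax and fitted-$Q$ estimators attain the parametric rate under smooth transitions or completeness assumptions (Shi et al., 2022; Uehara et al., 2021; Wang et al., 2024). To our knowledge, these results do not cover the case where both exponents are below $d/2$. Shi et al. (2021) weaken the product condition by repeated debiasing. They need a third nuisance, a conditional occupancy ratio, to be estimable at a polynomial rate, which smoothness of $Q$ and $W$ does not imply. Van der Laan et al. (2025) study efficiency under semiparametric restrictions on $Q$.

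Averaged TD and linear stochastic approximation are analyzed by Bhandari et al. (2018), Lakshminarayanan and Szepesvári (2018), and Kobeissi and Berthier (2026). Kernel versions are studied by Berthier et al. (2022) and Duan et al. (2024). These works bound the error of a single fit, whereas we need the interaction of two fits. Recursion (2) is a stochastic solver for linear minimax weight learning (Uehara et al., 2020), and is related to the ratio-learning method of Hallak and Mannor (2017).

Stability of TD through a weighted contraction goes back to Tsitsiklis and Van Roy (1997). Emphatic TD obtains the contraction off-policy by reweighting its updates (Sutton et al., 2016; Hallak et al., 2016). Gordon (1995) obtains stability by restricting the regression step to averaging operators. Our observation is that a locally constant weight commutes with local features of any polynomial degree, so the weight is needed only in the proof.

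## 4 Proof Outline

We follow the plan of Zou et al. (2021). A crude covariance bound, of the kind introduced by Jain et al. (2017), is substituted back into the recursion to obtain a finer one. The bias process is controlled through its sum over time. For TD the mean operator is not symmetric, so we use energy inequalities in place of diagonalization. Full proofs are in Appendix B.

### 4.1 Preliminaries

Let $\mathbf A=\mathbb E\hat{\mathbf A}=\mathcal J^*(I-\mathcal P)\mathcal J$ and $\mathbf D'=\bar U\mathbf D^{-1}$. The hypotheses of Theorem 1 are in force throughout this section.

**Lemma 5 (One step).** *For fixed $\theta$ and any square-integrable random vector $e$, possibly dependent on $\hat{\mathbf A}$,*
$$\mathbb E\|(\mathbf I-\gamma\hat{\mathbf A})\theta+\gamma e\|_{\mathbf D}^2\le\|\theta\|_{\mathbf D}^2-\gamma\delta\|\mathcal J\theta\|^2+2\gamma\langle\mathbf D\theta,\mathbb Ee\rangle+2\gamma^2\bar U\,\mathbb E\|e\|^2.\tag{3}$$
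*The same inequality holds with $(\hat{\mathbf A}^*,\mathbf D')$ in place of $(\hat{\mathbf A},\mathbf D)$. For deterministic $e$, it also holds with $(\mathbf A,\mathbf D)$ and with $(\mathbf A^*,\mathbf D')$.*

### 4.2 The Bias-Variance Decomposition

Extend the random operators to functions by
$$\hat{\mathbf A}[f]=\mathrm{avg}_Z[\phi(X)\Delta f],\qquad\hat{\mathbf A}^*[f]=\mathrm{avg}_Z[f(X)\Delta\phi].$$
Then $\hat{\mathbf A}[\mathcal J\theta]=\hat{\mathbf A}\theta$, and likewise for the adjoint. The inputs of (1) and (2) are $\hat{\mathbf A}[Q]+\xi^Q$ and $\hat{\mathbf A}^*[W]+\xi^W$, where
$$\xi^Q=\mathrm{avg}_Z[(R-\Delta Q)\phi(X)],\qquad\xi^W=\nu_Z(\phi^\pi)-\hat{\mathbf A}^*[W].$$
By linearity, $\theta_t=\theta_t^{\rm b}+\theta_t^{\rm v}$. Both parts start at zero, and they are driven by $\hat{\mathbf A}[Q]$ and $\xi^Q$ respectively. Hence
$$\hat Q-Q=q^{\rm b}+q^{\rm v},\qquad q^{\rm b}=\mathcal J\bar\theta^{\rm b}-Q,\qquad q^{\rm v}=\mathcal J\bar\theta^{\rm v}.$$
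Define $w^{\rm b}$ and $w^{\rm v}$ in the same way.

Given the two training folds, the bias of the score is $-\langle\hat W-W,(I-\mathcal P)(\hat Q-Q)\rangle$. We must bound the terms of this bilinear form.

### 4.3 Bounding the Variance Error

**Lemma 6.** *For $u\in\{q^{\rm v},w^{\rm v}\}$ and every fixed $g\in L^2(\mu)$,*
$$\sup_x\mathbb Eu(x)^2\le C,\qquad\mathbb E\langle u,g\rangle^2\le\frac CN\|g\|^2,\qquad\mathbb E\|u\|^2\le C\,\mathrm V.$$

The first inequality is the crude bound. It shows that the multiplicative noise of TD has covariance at most a multiple of $\mathbf H$, and the other two inequalities follow from this. The middle one is the most important. Even when $\|u\|$ vanishes very slowly, the inner product of $u$ with an independent function has size $N^{-1/2}$.

### 4.4 Bounding the Bias Error

**Lemma 7.** *For $(u,f)\in\{(q^{\rm b},Q),(w^{\rm b},W)\}$,*
$$\mathbb E\|u\|^2\le C\,\mathrm B(f),\qquad\sup_x\mathbb Eu(x)^2\le C\big(1+N\,\mathrm B(f)\big).$$

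The two fits are independent. By Lemma 6, every term of the bilinear form that contains $q^{\rm v}$ or $w^{\rm v}$ gains a factor $1/N$ in mean square. By Lemma 7, the remaining term has mean square $O(\mathrm B(Q)\mathrm B(W))$.

## 5 Discussion

In the models considered here, sequential decisions do not raise the smoothness needed for efficient policy evaluation. Several questions remain.

**Weaker sampling assumptions.** In the discounted model we assume that the target occupancy covers the observed next states, in addition to $W\le M$. This is used only to verify Assumptions 1 and 2, and we do not know whether it can be dropped. We also assume independent observations, which excludes a single long trajectory.

**At and below the threshold.** When $s_Q+s_W=d_0/2$, our error is within a logarithmic factor of $n^{-1/2}$. Below the threshold, the exponents in Theorems 2(b) and 3 differ, and we do not claim the minimax rate.

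**Constants.** Our episodic weight is exponential in $T$. The universal choices $\gamma=1/\ell$ and $j_0=\lfloor\log_2\ell\rfloor$ can also make $n_0$ very large. Theorem 2 locates the threshold, but it does not establish good behavior at moderate sample sizes.

## References

- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Berthier, E., Kobeissi, Z., and Bach, F. (2022). A non-asymptotic analysis of non-parametric temporal-difference learning. *NeurIPS*.
- Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Birgé, L., and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*.
- Duan, Y., Wang, M., and Wainwright, M. J. (2024). Optimal policy evaluation using kernel-based temporal difference methods. *Annals of Statistics*.
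- Gordon, G. (1995). Stable function approximation in dynamic programming. *ICML*.
- Hallak, A., and Mannor, S. (2017). Consistent on-line off-policy evaluation. *ICML*.
- Hallak, A., Tamar, A., Munos, R., and Mannor, S. (2016). Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*.
- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., Pillutla, V. K., and Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*.
- Kallus, N., and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
- Kallus, N., and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*.
- Kobeissi, Z., and Berthier, E. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
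- Lakshminarayanan, C., and Szepesvári, C. (2018). Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*.
- Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.
- Newey, W. K., and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
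- Shi, C., Wan, R., Chernozhukov, V., and Song, R. (2021). Deeply-debiased off-policy interval estimation. *ICML*.
- Shi, C., Zhang, S., Lu, W., and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *JRSS B*.
- Sutton, R., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*.
- Tsitsiklis, J., and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W., and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. Preprint.
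- van der Laan, L., Hubbard, D., Tran, A., Kallus, N., and Bibaut, A. (2025). Semiparametric double reinforcement learning with applications to long-term causal inference. arXiv:2501.06926.
- Wang, J., Qi, Z., and Wong, R. K. W. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. *ICML*.
- Zou, D., Wu, J., Braverman, V., Gu, Q., and Kakade, S. M. (2021). Benign overfitting of constant-stepsize SGD for linear regression. *COLT*; arXiv:2103.12692.

## Appendix A. Discussion of Assumption 2

Separating the first term in the definition of $\mu^\pi$ gives, for every $F\ge0$,
$$\mathbb E[W(X)F(X)]=\nu(F^\pi)+\beta\,\mathbb E[W(X)F^\pi(S')].\tag{4}$$
For every weight $U\ge0$, Jensen's inequality gives
$$\|\mathcal Pf\|_U^2\le\beta^2\,\mathbb E\big[U(X)(f^2)^\pi(S')\big].\tag{5}$$

**Lemma 8.** *In the episodic model, suppose that Assumption 1 holds and that features of different stages are orthogonal. Then Assumption 2 holds with $\delta=1/2$ and $\bar U=(4\kappa)^{T-1}$.*

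*Proof.* Let $U=(4\kappa)^{h-1}$ at stage $h\in\{1,\dots,T\}$. Let $\mathbf D$ multiply the closed span of the stage-$h$ features by this number, and let it be the identity on the complement of these spans. Each transition advances the stage by one. Hence the right side of (5) equals $(4\kappa)^{-1}\mathbb E(Uf^2)^\pi(S')$, which is at most $\|f\|_U^2/4$. ∎

In the episodic Hölder model, $\pi\le M\pi_b$ gives Assumption 1 with $\kappa=M$. Lemma 8 therefore applies to dyadic features.

**Lemma 9.** *In the discounted Hölder model, Assumption 1 holds with $\kappa=M^2$. For dyadic features and $n\ge n_0$, Assumption 2 holds with $(1-\delta)^2=(3+\beta)/4$ and $\bar U=1+2M^2/(1-\beta)$.*

*Proof.* For $F\ge0$, condition 3 gives
$$\mathbb EF^\pi(S')\le M\,\mathbb E[W(X)F(X)]\le M^2\,\mathbb EF(X).$$
This proves the first claim.

Put $c=2M/(1-\beta)$ and $U_0=1+c\max(W,0)$, so that $U_0=1+cW$ almost everywhere. Combining (5), the last display and (4),
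$$\|\mathcal Pf\|_{U_0}^2\le(M+\beta c)\,\mathbb E[Wf^2]=\frac{1+\beta}2\,c\,\mathbb E[Wf^2]\le\frac{1+\beta}2\|f\|_{U_0}^2.$$

On each level-$j_0$ cell, let $U$ be the value of $U_0$ at the lower corner. Then $1\le U\le\bar U$. Since $U_0\ge1$, smoothness of $W$ gives $|U-U_0|\le\eta U_0$ with $\eta=C2^{-j_0\min(s_W,1)}$. This tends to zero uniformly over the model. For large $n$, therefore,
$$\|\mathcal Pf\|_U^2\le\frac{1+\eta}{1-\eta}\cdot\frac{1+\beta}2\|f\|_U^2\le\frac{3+\beta}4\|f\|_U^2.$$
Each coordinate of $\phi$ is supported in one level-$j_0$ cell. Let $\mathbf D$ multiply that coordinate by the value of $U$ on the cell. Then $\mathbf D\phi=U\phi$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Technical Lemmas

Let $f\in L^2(\mu)$. Assumption 1, Jensen's inequality and (4) give
$$\mathbb E(\Delta f)^2\le4\kappa\|f\|^2,\qquad\mathbb E\,\nu_Z(f^\pi)^2\le M\|f\|^2,\qquad\mathbb E[W(X)\Delta f]=\nu(f^\pi).\tag{6}$$
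For the second bound, apply (4) to $F=f^2$. For the identity, apply it to the positive and negative parts of $f$. The first bound implies $\|I-\mathcal P\|\le2\sqrt\kappa$.

Since $\|\phi\|\le1$ and $\|\Delta\phi\|\le2$, we also have
$$\begin{gathered}\mathbb E\hat{\mathbf A}[f]=\mathcal J^*(I-\mathcal P)f,\qquad\mathbb E\hat{\mathbf A}^*[f]=\mathcal J^*(I-\mathcal P)^*f,\\ \mathbb E\|\hat{\mathbf A}[f]\|^2\le4\kappa\|f\|^2,\qquad\mathbb E\|\hat{\mathbf A}^*[f]\|^2\le4\kappa\|f\|^2.\end{gathered}\tag{7}$$
In particular, $\mathbb E\hat{\mathbf A}^*\hat{\mathbf A}\preceq4\kappa\mathbf H$ and $\mathbb E\hat{\mathbf A}\hat{\mathbf A}^*\preceq4\kappa\mathbf H$.

The Bellman equation gives $\mathbb E[R-\Delta Q\mid X]=0$, and $|R-\Delta Q|\le3M$. For $f=\mathcal J\theta$, we have $\langle\xi^W,\theta\rangle=\nu_Z(f^\pi)-\mathrm{avg}_Z[W(X)\Delta f]$. Together with (6), these facts show that both $\xi=\xi^Q$ and $\xi=\xi^W$ satisfy
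$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top\preceq\sigma^2\mathbf H,\qquad\sigma^2:=10\kappa M^2.\tag{8}$$

**Proof of Lemma 5.** Assumption 2 gives $\mathcal J\mathbf D\theta=U\mathcal J\theta$. With $f=\mathcal J\theta$,
$$\langle\mathbf D\theta,\mathbf A\theta\rangle=\langle Uf,(I-\mathcal P)f\rangle\ge\delta\|f\|_U^2\ge\delta\|f\|^2.$$
Applying the first inequality to $\mathbf D^{-1}\theta$, whose image under $\mathcal J$ is $f/U$, gives
$$\langle\mathbf D'\theta,\mathbf A^*\theta\rangle=\bar U\langle\theta,\mathbf A\mathbf D^{-1}\theta\rangle\ge\bar U\delta\|f/U\|_U^2\ge\delta\|f\|^2.$$
Expanding the square and using (7), the left side of (3) is at most
$$\|\theta\|_{\mathbf D}^2-2\gamma\delta\|f\|^2+2\gamma\langle\mathbf D\theta,\mathbb Ee\rangle+2\gamma^2\bar U\big(\mathbb E\|e\|^2+4\kappa\|f\|^2\big).$$
Since $8\gamma\kappa\bar U\le\delta$, this proves (3). The adjoint case is identical, because $\mathbf I\preceq\mathbf D'\preceq\bar U\mathbf I$. The deterministic cases follow by Jensen's inequality. ∎

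**Lemma 10 (Summed energy).** *Let $y_t=(\mathbf I-\gamma\hat{\mathbf A}_t)y_{t-1}+\gamma e_t$, with $y_0$ fixed and the pairs $(\hat{\mathbf A}_t,e_t)$ i.i.d. Suppose that $\mathbb Ee_t=\mathcal J^*g$, $\|g\|\le\tau$ and $\mathbb E\|e_t\|^2\le\tau^2$. Then*
$$\mathbb E\|y_t\|^2+\gamma\sum_{j<t}\mathbb E\|\mathcal Jy_j\|^2\le C\big(\|y_0\|^2+\gamma t\tau^2\big).$$
*The same holds with $\hat{\mathbf A}_t^*$, and, for deterministic $e_t$, with $\mathbf A$ or $\mathbf A^*$.*

*Proof.* Both $\|\mathcal J\mathbf Dy\|$ and $\|\mathcal J\mathbf D'y\|$ are at most $\bar U\|\mathcal Jy\|$. The inner product term in (3) is therefore at most
$$2\gamma\bar U\tau\|\mathcal Jy\|\le\frac{\gamma\delta}2\|\mathcal Jy\|^2+\frac{2\gamma\bar U^2\tau^2}\delta.$$
Apply (3) conditionally on each $y_j$, take expectations, and sum over $j<t$. ∎

Facts (7) and (8), and Lemmas 5 and 10, are unchanged when $(\hat{\mathbf A},\mathbf D,\mathcal P,Q)$ is exchanged with $(\hat{\mathbf A}^*,\mathbf D',\mathcal P^*,W)$. It therefore suffices to prove Lemmas 6 and 7 for recursion (1).

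### B.2 Bounding the Variance Error

**Proof of Lemma 6.** Write $z_t=\theta_t^{\rm v}$ and $\mathbf C_t=\mathbb Ez_tz_t^\top$.

*The crude bound.* The vector $z_{t-1}$ has mean zero and is independent of $Z_t$. Hence cross terms vanish, and
$$\mathbf C_t=\mathbb E\big[(\mathbf I-\gamma\hat{\mathbf A})\mathbf C_{t-1}(\mathbf I-\gamma\hat{\mathbf A})^*\big]+\gamma^2\mathbb E\xi\xi^\top.$$
The right side is monotone in $\mathbf C_{t-1}$. The adjoint case of Lemma 5, with $e=0$, says that
$$\mathbb E\big[(\mathbf I-\gamma\hat{\mathbf A})\mathbf D'(\mathbf I-\gamma\hat{\mathbf A})^*\big]\preceq\mathbf D'-\gamma\delta\mathbf H.$$
By (8) and induction from $\mathbf C_0=0$,
$$\mathbf C_t\preceq\frac{\gamma\sigma^2}\delta\mathbf D'\preceq\frac{\gamma\sigma^2\bar U}\delta\mathbf I.\tag{9}$$
Convexity and $\|\phi(x)\|\le1$ now give the first claim.

*The refined bound.* Rewrite the recursion as
$$z_t=(\mathbf I-\gamma\mathbf A)z_{t-1}+\gamma\zeta_t,\qquad\zeta_t=\xi_t-(\hat{\mathbf A}_t-\mathbf A)z_{t-1}.$$
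The $\zeta_t$ are martingale differences. Cross terms again vanish, so (7), (8) and (9) give
$$\mathbb E\zeta_t\zeta_t^\top\preceq\sigma^2\mathbf H+\mathbb E\hat{\mathbf A}\mathbf C_{t-1}\hat{\mathbf A}^*\preceq\sigma^2\Big(1+\frac{4\gamma\kappa\bar U}\delta\Big)\mathbf H\preceq2\sigma^2\mathbf H.$$
Put $\mathbf G_t=\gamma\sum_{j<t}(\mathbf I-\gamma\mathbf A)^j$. Then $\bar z=N^{-1}\sum_{t=1}^{N-1}\mathbf G_{N-t}\zeta_t$. Fix $g$, and let $v_t=\mathbf G_t^*\mathcal J^*g$. Orthogonality of martingale differences gives
$$\mathbb E\langle q^{\rm v},g\rangle^2\le\frac{2\sigma^2}{N^2}\sum_{t<N}\|\mathcal Jv_t\|^2.\tag{10}$$
The sequence $v_t$ satisfies $v_0=0$ and $v_t=(\mathbf I-\gamma\mathbf A^*)v_{t-1}+\gamma\mathcal J^*g$. Since $\|\mathcal J\|\le1$, Lemma 10 applies with $\tau=\|g\|$. It bounds the sum in (10) by $CN\|g\|^2$, which proves the second claim.

*The trace.* We bound the same sum in a second way. By Lemma 5 with $e=0$, the map $\mathbf I-\gamma\mathbf A^*$ is nonexpansive in $\|\cdot\|_{\mathbf D'}$. Thus $\|v_t\|_{\mathbf D'}\le\gamma t\|\mathcal J^*g\|_{\mathbf D'}$. Summing (3) for $(\mathbf A^*,\mathbf D')$ now gives
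$$\gamma\delta\sum_{t<N}\|\mathcal Jv_t\|^2\le\sum_{t<N}2\gamma^2\bar U(t+1)\|\mathcal J^*g\|^2\le2\gamma^2\bar UN^2\langle g,\mathcal Lg\rangle.$$
Let $g_i$ be orthonormal eigenfunctions of $\mathcal L$ with eigenvalues $\lambda_i>0$. Their closed span contains $q^{\rm v}$. Using the better of the two bounds for each $g_i$,
$$\mathbb E\|q^{\rm v}\|^2=\sum_i\mathbb E\langle q^{\rm v},g_i\rangle^2\le\frac CN\sum_i\min(1,\gamma N\lambda_i)=C\,\mathrm V.\qquad∎$$

### B.3 Bounding the Bias Error

**Proof of Lemma 7.** Fix $\theta^\circ\in\mathcal H$. Put $h=Q-\mathcal J\theta^\circ$ and $y_t=\theta_t^{\rm b}-\theta^\circ$. Then
$$y_t=(\mathbf I-\gamma\hat{\mathbf A}_t)y_{t-1}+\gamma\hat{\mathbf A}_t[h],\qquad y_0=-\theta^\circ.$$
By (7), Lemma 10 applies with $\tau=2\sqrt\kappa\|h\|$. Write $b=\|h\|^2+\|\theta^\circ\|^2/(\gamma N)$. Convexity gives
$$\mathbb E\|\mathcal J\bar y\|^2\le Cb,\qquad\mathbb E\|\bar y\|^2\le C\gamma Nb.$$
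We have $q^{\rm b}=\mathcal J\bar y-h$ and $|q^{\rm b}(x)|\le\|\bar y\|+\|\theta^\circ\|+M$. Both claims follow on taking the infimum over $\theta^\circ$ and using $\gamma\le1$. ∎

### B.4 Proof of Theorem 1

Consider one rotation of the folds. Let $q=\hat Q-Q$ and $w=\hat W-W$, and let $Z$ belong to the scoring fold. These three objects are independent. Denote by $\mathcal R$ the sum in parentheses in Theorem 1. Expanding the score gives
$$\hat\Phi-\Phi=\nu_Z(q^\pi)-\mathrm{avg}_Z[W(X)\Delta q]+\mathrm{avg}_Z[w(X)(R-\Delta Q)]-\mathrm{avg}_Z[w(X)\Delta q].\tag{11}$$

*Conditional mean.* Condition on the training folds. The means of the first two terms cancel by (6), and the third term has mean zero. The conditional mean of (11) is therefore
$$m=-\langle w^{\rm v},(I-\mathcal P)q\rangle-\langle(I-\mathcal P)^*w^{\rm b},q^{\rm v}\rangle-\langle w^{\rm b},(I-\mathcal P)q^{\rm b}\rangle.$$
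Apply Lemma 6 to the first term conditionally on $q$, and to the second conditionally on $w^{\rm b}$. For the third, use Cauchy–Schwarz and independence. With Lemma 7, this gives
$$\mathbb Em^2\le C\Big(\frac{\mathrm B(Q)+\mathrm V}N+\frac{\mathrm B(W)}N+\mathrm B(Q)\mathrm B(W)\Big)=\frac{C\mathcal R}N.$$

*Second moment.* By (6), the first three terms of (11) have second moments at most $C(\mathbb E\|q\|^2+\mathbb E\|w\|^2)\le C\mathcal R$. For the last term, use Jensen's inequality and split $w=w^{\rm v}+w^{\rm b}$. Conditioning on $Z$ and using independence of the two fits,
$$\mathbb E[w^{\rm v}(X)^2(\Delta q)^2]\le\sup_x\mathbb Ew^{\rm v}(x)^2\cdot\mathbb E(\Delta q)^2\le C\big(\mathrm B(Q)+\mathrm V\big),$$
$$\mathbb E[w^{\rm b}(X)^2(\Delta q)^2]\le\mathbb E\|w^{\rm b}\|^2\cdot4\sup_x\mathbb Eq(x)^2\le C\,\mathrm B(W)\big(1+N\,\mathrm B(Q)\big).$$
Hence $\mathbb E(\hat\Phi-\Phi)^2\le C\mathcal R$.

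Given the training folds, the $N$ score differences are i.i.d. Their average has second moment at most $\mathbb Em^2+N^{-1}\mathbb E(\hat\Phi-\Phi)^2\le C\mathcal R/N$. Finally, $\hat\psi-\tilde\psi$ is the mean of three such averages, and convexity completes the proof. ∎

### B.5 Proof of Theorem 2

In this subsection, constants may depend on the parameters listed in Theorem 2. By Appendix A, Assumptions 1 and 2 hold for large $n$, with constants that are uniform over the model. The stepsize $1/\ell$ eventually satisfies the condition of Theorem 1. Also, $\mathrm V\le\gamma\sum_i\lambda_i\le1/\ell$.

*Approximation.* Let $f$ have bounded $C^s$ norm for each stage and action, where $0<s<d_0/2$. We claim that
$$\mathrm B(f)\le C(\ell^2/N)^{2s/d_0}.\tag{12}$$
On each level-$j$ cell, let $f_j$ be the Taylor polynomial of $f$ at the lower corner, of degree $\lceil s\rceil-1\le\lfloor d/2\rfloor$. Then $|f-f_j|\le C2^{-js}$.

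On a level-$j$ cell, $f_j-f_{j-1}$ is a polynomial bounded by $C2^{-js}$. All norms on polynomials of fixed degree on the unit cube are equivalent. Its coefficients in the monomials of the rescaled cell therefore have norm at most $C2^{-js}$. In the same way, the coefficients of $f_{j_0}$ are bounded by $C$.

Let $j_1=\lfloor d_0^{-1}\log_2(N/\ell^2)\rfloor$, which lies in $[j_0,\ell]$ for large $N$. Represent
$$f_{j_1}=f_{j_0}+\sum_{j_0<j\le j_1}(f_j-f_{j-1})$$
level by level, keeping only cells of positive probability. This defines $\theta$ with $\mathcal J\theta=f_{j_1}$ almost everywhere. By condition 2,
$$\|\theta\|^2\le C\ell\Big(2^{j_0d_0}+\sum_{j\le j_1}2^{j(d_0-2s)}\Big)\le C\ell\big(\ell^{d_0}+2^{j_1(d_0-2s)}\big).$$
Consequently,
$$\mathrm B(f)\le C2^{-2j_1s}\Big(1+\frac{\ell^22^{j_1d_0}}N\Big)+\frac{C\ell^{d_0+2}}N.$$
Since $2s/d_0<1$, this proves (12).

*Part (a).* Decrease the exponents, if necessary, so that each is below $d_0/2$ while their sum remains above $d_0/2$. This changes the Hölder norms by at most a constant factor. By (12), the quantities $\mathrm B(Q)$, $\mathrm B(W)$ and $N\mathrm B(Q)\mathrm B(W)$ all decay polynomially. Theorem 1 then gives the bound $C/\log n$.

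The same theorem gives $\mathbb E\,n^{-1}\sum_i(\hat\Phi_i-\Phi_i)^2\to0$ uniformly. The difference between the sample standard deviations of the $\hat\Phi_i$ and of the $\Phi_i$ therefore tends to zero in probability. The $\Phi_i$ are i.i.d. with mean $\psi$ and are uniformly bounded. Coverage follows from the Berry–Esseen theorem and Slutsky's lemma.

*Part (b).* Both exponents are already below $d_0/2$. Combine (12), Theorem 1 and $\mathbb E(\tilde\psi-\psi)^2\le C/n$. ∎

### B.6 Proof of Corollary 4

We have $\mathrm V=\sum_i\min(1/N,\gamma\lambda_i)\to0$ by dominated convergence. Decrease the exponents so that both are positive and $r_Q+r_W=1/2$.

Put $t=1/(\gamma N)$. Solving the quadratic problem that defines $\mathrm B$ gives $\mathrm B(f)=t\langle f,(\mathcal L+t)^{-1}f\rangle$. If $f=\mathcal L^rh$ with $0<r<1/2$, then
$$t^{-2r}\mathrm B(f)=\sum_i\frac{t^{1-2r}\lambda_i^{2r}}{\lambda_i+t}\langle h,g_i\rangle^2.$$
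Each fraction is at most one and tends to zero with $t$. Hence $\mathrm B(f)=o(N^{-2r})$, and every term in Theorem 1 tends to zero. ∎

## Appendix C. Proof of the Lower Bound

**Construction.** Let the actions be $\{0,1\}$, and let $\pi$ always choose action $1$. Let $\nu$ be uniform on $[0,1]^{d_0}$, viewed as a face of $[0,1]^d$. Functions are extended to be constant in the other coordinates.

Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^{d_0}$, with $|\chi|\le1$. Choose it to change sign under the reflection $s_1\mapsto1-s_1$. Let $K$ be the least integer with $k:=K^{d_0}\ge4n^{2/(1+2\bar s)}$. Then $k\ge4n$. Put
$$a=\tfrac14K^{-s_W},\qquad b=\tfrac14K^{-s_Q}.$$
Divide $[0,1]^{d_0}$ into $k$ equal cubes, and let $\chi_i$ be the copy of $\chi$ rescaled to cube $i$. For $\epsilon\in\{\pm1\}^k$, put $F=\sum_i\epsilon_i\chi_i$.

Relative to the uniform law on $[0,1]^{d_0}\times\{0,1\}^2$, give the state, action and reward $(S,A,R)$ the density
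$$p^\pm_\epsilon=1+F(S)\big(\pm a(2A-1)+b(2R-1)\big).$$
In the discounted model, draw $S'\sim\nu$ independently. In the episodic model, use this law at the first stage, and let every later stage have state $0$, action $1$ and reward $0$. Then
$$\Pr(A=1\mid S)=\frac{1\pm aF}2,\qquad\mathbb E[R\mid S,A]=\frac12+\frac{bF}{2\big(1\pm a(2A-1)F\big)}.$$

**Membership in the model.** At the stage just described, $Q$ is the mean reward plus a constant. Also, $W(s,0)=0$, and $W(s,1)$ equals $2/(1\pm aF)$ times $T$ or $(1-\beta)^{-1}$. At later stages both functions are constant for each action.

On each cube, the nonconstant part of $Q$ is $b$ times a rescaled smooth bump whose derivatives of each order are bounded uniformly in $K$. The same holds for $W$ with $a$ in place of $b$. The two Hölder norms are therefore bounded independently of $K$. Condition 2 is immediate. Condition 3 holds because $\Pr(A=1\mid S)\ge1/4$ and, in the discounted model, $\mathrm{Law}(S')=\nu$. All these instances belong to $\mathcal M$ for large $M$.

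**Separation.** By the symmetry of $\chi$, for every $\epsilon$,
$$\int\mathbb E[R\mid S=s,A=1]\,ds=\frac12\mp\frac{ab}2\int\frac{\chi^2}{1-a^2\chi^2}.$$
The value $\psi$ is this number in the episodic model, and this number divided by $1-\beta$ in the discounted model. Thus $\psi$ is constant on each of the two families, and the two values differ by at least $ab\int\chi^2$.

**Indistinguishability.** Let $\mathbb P^\pm$ be the law of the sample when $\epsilon$ is uniform. The cube labels of the observations have the same law under both mixtures. Given these labels, the data in different cubes are independent.

Consider a cube with $m$ observations, and put $u^\pm=\chi_i(S)\big(\pm a(2A-1)+b(2R-1)\big)$. Under the uniform reference law on that cube, $u^\pm$ has mean zero, and $|u^\pm|\le1/2$. The mixture densities are
$$L^\pm=\frac12\sum_{\epsilon_i=\pm1}\prod_{l=1}^m(1+\epsilon_iu_l^\pm)=\sum_{|I|\text{ even}}\ \prod_{l\in I}u_l^\pm.$$
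They are at least $2^{-m}$, and they coincide when $m\le1$.

Terms indexed by different sets $I$ are orthogonal. For even $|I|=j\ge2$,
$$\Big\|\prod_{l\in I}u_l^+-\prod_{l\in I}u_l^-\Big\|^2\le2\big[(a^2+b^2)^j-(b^2-a^2)^j\big]\le4j(a^2+b^2)^{j-2}a^2b^2\le8a^2b^2.$$
It follows that
$$\int\big(\sqrt{L^+}-\sqrt{L^-}\big)^2\le\int\frac{(L^+-L^-)^2}{L^++L^-}\le4^{m+1}a^2b^2\,\mathbf 1\{m\ge2\}.$$

The count $m$ is $\mathrm{Binomial}(n,1/k)$. Since $4n\le k$,
$$\mathbb E\big[4^m\mathbf 1\{m\ge2\}\big]\le\sum_{m\ge2}\frac{(4n/k)^m}{m!}\le\frac{16n^2}{k^2}.$$
The squared Hellinger distance $H^2$ is subadditive over products. Summing over the cubes and averaging over the labels gives
$$H^2(\mathbb P^+,\mathbb P^-)\le\frac{64n^2a^2b^2}k=\frac{n^2k^{-1-2\bar s}}4\le\frac1{16}.$$
The total variation distance is therefore at most $1/4$. By Le Cam's two-point argument, every estimator has mean squared error at least $\frac38\big(\frac12ab\int\chi^2\big)^2$ under one of the mixtures, and hence under some instance in $\mathcal M$. Finally, $ab=k^{-\bar s}/16$ is of order $n^{-2\bar s/(1+2\bar s)}$. This proves Theorem 3. ∎
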